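\documentclass[10pt]{article}

\usepackage[letterpaper,textwidth=6in,textheight=8in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Cs}{\mathcal{C}}
\newcommand{\Lset}{\mathcal{L}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\left\lVert #1\right\rVert}

\title{\bf Probe Complexity of Coded Hankel Polynomial Chaos:\\
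Sharp Limits of Phase--Radius Design}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Coded Hankel polynomial chaos (CH-PC) identifies the active modes of a
polynomial chaos expansion from values, called probes, of a noisy
coefficient-generating polynomial. Its authors leave open the optimal choice of
the phases and radii of the probes. We determine how much any such choice can
achieve under white Gaussian coefficient noise. Let $P$ be the number of
candidate modes and $\lambda$ the squared ratio of active amplitude to
coefficient noise, with $\log P\ll\lambda\ll P$. Probes fixed in advance have
the threshold $(P/\lambda)\log P$. Our main result allows each probe to be any
point of $\C^d$, chosen after the earlier probes have been seen. For one mode
on a tensor grid of fixed dimension $d$, the necessary and sufficient number of
probes is then asymptotically
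\[
\frac P\lambda\,\max\Bigl\{\log\frac P\lambda,\ 2^{-d}\log P\Bigr\}.
\]
For $s$ modes and $\lambda=P^{\vartheta}$, the fraction of probes that
adaptivity saves has exact order $s^{-1/d}$. The lower bounds combine a maximal
inequality for exponential sums with an all-or-nothing principle for adaptive
Gaussian measurements. The matching design uses nested filters whose radii
differ from one by the order of the reciprocal degree. We also show that
threshold voting over phases has a noise floor that no number of phases removes.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A polynomial chaos expansion (PCE) writes a random model response in an
orthonormal polynomial basis \cite{XiuKarniadakis2002}. Its few large
coefficients are commonly located by sparse regression
\cite{BlatmanSudret2011,DoostanOwhadi2011}. Deng and Yang \cite{DengYang2026}
recently proposed a spectral alternative, coded Hankel polynomial chaos
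(CH-PC). It compresses the observations into values of the generating
polynomial of the empirical coefficients, decodes these probes by Hankel
pencils, and votes over independent phases. Their recovery theorem is
conditional on a stability radius. They ask for noise-aware optimization of
phases and radii, and for sharper relations between observation count,
amplitude, and redundancy. Since probes are computed from stored data, an
optimized method may choose each probe in the light of the preceding ones. A
limit on what optimization can achieve must therefore cover adaptive designs.

Several parts of this question are understood. Compression amplifies noise that
is present in the coefficients \cite{AriasCastroEldar2011}, and nonadaptive
lower bounds follow from Fano's inequality \cite{PriceWoodruff2011}. Write $P$
for the number of candidates and $\lambda$ for the squared ratio of active
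amplitude to coefficient noise. For adaptive measurements, the argument of
Arias-Castro, Cand\`es, and Davenport \cite{ACD2013} gives a lower bound of
order $P/\lambda$. This order is attainable for one mode when the measurement
vectors are unrestricted and each measurement has fresh noise
\cite{MalloyNowak2014}. The closest work concerns adaptively chosen rows of the
discrete Fourier matrix. Hassanieh, Indyk, Katabi, and Price \cite{HIKP2012}
and Davenport, Massimino, Needell, and Woolf \cite{DMNW2016} show that
adaptivity gains little there, although it helps for block-sparse signals
\cite{CevherEtAl2017}. These Fourier lower bounds do not apply to CH-PC probes.
A probe vector can have entries of very different sizes, and different probes
have correlated errors that a decoder can cancel.

We show that such cancellation gives a real gain, and we compute it. Take one
active mode on a tensor grid of fixed dimension $d$, and let
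$\lambda=P^{\vartheta}$ with $0<\vartheta<1$. As the degree grows, the optimal
probe counts satisfy
\begin{equation}
\frac{\text{adaptive count}}{\text{nonadaptive count}}
\longrightarrow\max\{1-\vartheta,\ 2^{-d}\}.
\label{eq:ratio}
\end{equation}
The first term is a cost of searching. No strategy can tell whether a region
contains the mode until it has spent a definite number of probes on that
region. The second term is the cost of decoding a mode near the center of the
grid, where noise cancellation is least effective. A suitable order of search
pays only the larger of these two costs.

There are three main ingredients. The first is a maximal inequality for the
leverage scores of exponential sums. It develops the shift-and-average idea
behind the pointwise inequalities of Borwein and Erd\'elyi
\cite{BorweinErdelyi2006}; see also \cite{EMM2020}. The second is an
all-or-nothing lemma for adaptive measurements; for nonadaptive Gaussian
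designs this phenomenon was established by Reeves, Xu, and Zadik
\cite{ReevesXuZadik2019}. The third is a nested family of filters that attains
the leverage bound. Section~\ref{sec:model} defines the model and treats
nonadaptive designs and voting, mostly by standard arguments.
Section~\ref{sec:lower} proves the adaptive lower bounds.
Section~\ref{sec:upper} constructs the matching design and proves the main
results, Theorems~\ref{thm:main} and~\ref{thm:many}.

\section{Generating probes and nonadaptive designs}
\label{sec:model}

We first reduce the finite-data probes of CH-PC to a Gaussian coefficient
model. The information in a set of probes is then expressed through leverage
scores. This gives the nonadaptive threshold against which adaptive designs are
measured. The candidate set is arbitrary throughout this section.

\subsection{Probe model}

Let $\A\subset\N_0^d$ have $P$ elements, and let $\{\Psi_\alpha\}$ be a real
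orthonormal polynomial basis. As in \cite{DengYang2026}, the data are
\[
y^{(i)}=\sum_{\alpha\in\A}c_\alpha\Psi_\alpha(\xi^{(i)})+e_i,
\qquad e_i\stackrel{\rm iid}{\sim}\mathcal N(0,\sigma^2),\qquad i=1,\ldots,N.
\]
For quadrature weights $w_i$, the probe at $t\in\C^d$ is
\[
F(t)=\sum_{\alpha\in\A}\widehat c_\alpha t^\alpha,
\qquad
\widehat c_\alpha=\sum_{i=1}^Nw_iy^{(i)}\Psi_\alpha(\xi^{(i)}).
\]
The moduli of the coordinates of $t$ are the radii, and their arguments are the
phases.

Assume that $w_i=1/N$ and that the rule integrates every product
$\Psi_\alpha\Psi_\beta$, $\alpha,\beta\in\A$, exactly. Tensor Gauss--Chebyshev
rules are examples, and such rules also exist for the Legendre basis
\cite{SeymourZaslavsky1984}. Then $\widehat c-c$ is centered Gaussian with
covariance $(\sigma^2/N)I$. After multiplying all coefficients by
$\sqrt N/\sigma$, we have
\begin{equation}
\widehat c=c+g,\qquad g\sim\mathcal N(0,I_P).
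\label{eq:model}
\end{equation}
The same vector $g$ enters every probe. Model \eqref{eq:model} also describes
noise-free data whose expansion has a dense tail of iid Gaussian coefficients.

If $a$ is the smallest amplitude to be identified, in the original units, set
\[
\lambda=\frac{Na^2}{\sigma^2},\qquad D=\frac P\lambda .
\]
Fix $s\ge1$ and $A_0\ge1$. Let $\Cs_s$ be the set of $c\in\R^{\A}$ having
between $1$ and $s$ nonzero entries, each of modulus in
$[\sqrt\lambda,A_0\sqrt\lambda]$. Logarithms are natural. Asymptotic statements
refer to sequences of problems with $P\to\infty$ and
\begin{equation}
\lambda/\log P\to\infty,\qquad D\to\infty .
\label{eq:regime}
\end{equation}
In this range, thresholding all $P$ empirical coefficients recovers the
support with probability tending to one.

\begin{definition}[Probe strategies and thresholds]
A strategy with budget $M$ knows $\A$, $\lambda$, and $s$, evaluates $F$ at no
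more than $M$ points, and outputs a subset of $\A$. Each point may depend on a
random seed and on earlier values of $F$. The strategy is \emph{nonadaptive} if
the points depend only on the seed. Its error is the supremum over
$c\in\Cs_s$ of the probability that the output differs from $\supp c$.

We call $M_*$ probes \emph{sufficient} if, for every $\eps>0$, some strategies
with budget $(1+\eps)M_*$ have error tending to zero. We call them
\emph{necessary} if, for every $\eps>0$, the error of all strategies with
budget $(1-\eps)M_*$ has positive lower limit.
\end{definition}

For an exact rule with unequal positive weights, the covariance of
$\widehat c$ in the original units dominates $\sigma^2w_{\min}I$. A randomized
strategy can add the excess noise itself. All lower bounds below therefore hold
for such rules with $N$ replaced by $1/w_{\min}$.

\subsection{Leverage scores and the voting floor}

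A probe returns the inner products of $\widehat c$ with the real and imaginary
parts of $(t^\alpha)_{\alpha\in\A}$. By Gram--Schmidt orthogonalization, a
strategy equivalently observes
\[
Y_j=\langle v_j,\widehat c\rangle,\qquad j=1,\ldots,2M.
\]
Here $v_j\in\R^{\A}$ is determined by the seed and $Y_1,\ldots,Y_{j-1}$, and
the nonzero $v_j$ are orthonormal. By induction, given the past, the component
of $g$ orthogonal to $v_1,\ldots,v_{j-1}$ is standard Gaussian on that
orthogonal complement. Thus $Y_j$ is conditionally
$\mathcal N(\langle v_j,c\rangle,1)$ whenever $v_j\ne0$. Define the projection
and its \emph{leverage scores}
\[
\Pi=\sum_jv_jv_j^T,\qquad K(\alpha)=\Pi_{\alpha\alpha},
\qquad\text{so that}\qquad \sum_{\alpha\in\A}K(\alpha)\le2M.
\]
Let $\Pp_c$ be the law of the transcript, including the seed. The chain rule
for relative entropy gives
\begin{equation}
\KL(\Pp_c\,\|\,\Pp_{c'})=\tfrac12\,\E_c\norm{\Pi(c-c')}_2^2 .
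\label{eq:kl}
\end{equation}
We write $\Pp_\alpha$ when $c$ has the single nonzero entry
$c_\alpha=\sqrt\lambda$, and $\Pp_\varnothing$ when $c=0$.

We use Fano's inequality in the following form. Let a parameter $i$ be uniform
on $L$ values, with observation laws $\mathbb Q_i$. If a list of at most $\ell$
values, computed from the observation, contains $i$ with probability
$p_{\rm s}$, then for every law $\mathbb Q$,
\begin{equation}
p_{\rm s}\log(L/\ell)-\log2\le\frac1L\sum_i\KL(\mathbb Q_i\,\|\,\mathbb Q).
\label{eq:fano}
\end{equation}

\begin{proposition}[Bounds for arbitrary candidate sets]
\label{prop:basic}
Let $\alpha$ be uniform on $\A$, and run a strategy with budget $M$ under
$\Pp_\alpha$.
\begin{enumerate}[label=(\alph*)]
\item If the strategy is nonadaptive and returns at most $\ell$ indices, which
include $\alpha$ with probability $p_{\rm s}$, then
$M\ge D\,(p_{\rm s}\log(P/\ell)-\log2)$.
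\item Every strategy returns $\{\alpha\}$ with probability at most
$1/P+\sqrt{M/(2D)}$.
\end{enumerate}
\end{proposition}

\begin{proof}
In (a), $K$ depends only on the seed. By \eqref{eq:kl}, the average of
$\KL(\Pp_\alpha\|\Pp_\varnothing)$ is at most $M/D$, and \eqref{eq:fano}
applies. For (b) we follow \cite{ACD2013}. The average of
$\KL(\Pp_\varnothing\|\Pp_\alpha)=\frac\lambda2\E_\varnothing K(\alpha)$ is at
most $M/D$ for every strategy. Pinsker's and Jensen's inequalities finish the
proof.
\end{proof}

In CH-PC, one phase uses $(d+1)(R+C)$ probes, where $R$ and $C$ are the Hankel
dimensions. Its decoder returns at most $s_{\max}$ indices. An index is retained
if at least a fraction $\tau$ of the $Q$ phases return it.

\begin{corollary}[Noise floor of threshold voting]
\label{cor:voting}
Allow arbitrary data-independent phases and radii and arbitrary single-phase
decoders. If voting retains $\alpha$ with $\Pp_\alpha$-probability at least
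$1-\delta$ for every $\alpha\in\A$, then, whatever the value of $Q$,
\[
\frac{Na^2}{\sigma^2}\ge
\frac{P\,\bigl(\tau(1-\delta)\log(P/s_{\max})-\log2\bigr)}{(d+1)(R+C)} .
\]
\end{corollary}

\begin{proof}
For uniform $\alpha$, the expected vote share of $\alpha$ is at least
$\tau(1-\delta)$. Some phase therefore returns $\alpha$ with at least this
probability. Apply Proposition~\ref{prop:basic}(a) to that phase.
\end{proof}

For fixed degree and fixed Hankel dimensions, this requirement grows
exponentially with $d$ on tensor grids. Thresholding the empirical coefficients
requires only $Na^2/\sigma^2$ of order $d$.

\subsection{Coherent combination of phases}

The floor is avoided by adding the contributions of the phases before making a
decision. The next lemma includes a weight $W$ for use in
Section~\ref{sec:upper}. The symbol $o_{\Pp}(1)$ denotes convergence to zero in
probability, uniformly over $c\in\Cs_s$.

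\begin{lemma}[Correlation over random phases]
\label{lem:correlation}
Assume \eqref{eq:regime}. Fix $C_0,\eta,\nu>0$ and let $L\in\{\lambda,P\}$. Let
$W:\A\to[-C_0,C_0]$ and $\Lset\subset\A$ be deterministic, with
$\sum_\gamma W(\gamma)^2\le\eta P$ and $|\Lset|\le L$. Draw
$J=\lceil\eta\nu^{-2}D\log L\rceil$ independent uniform phases
$\theta_j\in[0,2\pi)^d$ and set
\[
T_\beta=\frac1J\sum_{j=1}^J\operatorname{Re}\Bigl(e^{-\ii\theta_j\cdot\beta}
\sum_{\gamma\in\A}W(\gamma)\widehat c_\gamma e^{\ii\theta_j\cdot\gamma}\Bigr).
\]
Then, uniformly in $W$ and $\Lset$,
\[
\max_{\beta\in\Lset}|T_\beta-W(\beta)c_\beta|\le(\nu+o_{\Pp}(1))\sqrt\lambda,
\]
and the maximum over $\Lset\cap\supp c$ is $o_{\Pp}(1)\sqrt\lambda$.
\end{lemma}

\begin{proof}
Put $h(\gamma)=J^{-1}\sum_j\cos(\theta_j\cdot\gamma)$. Then $h(0)=1$ and
$T_\beta=\sum_\gamma W(\gamma)\widehat c_\gamma h(\gamma-\beta)$. For
$\gamma\ne0$, the angle $\theta_j\cdot\gamma$ is uniform modulo $2\pi$, so
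Hoeffding's inequality gives $\Pp(|h(\gamma)|>x)\le2e^{-Jx^2/2}$. Since
$J/\log L\to\infty$, a union bound over at most $sL$ pairs shows that $c$
contributes $W(\beta)c_\beta+o_{\Pp}(1)\sqrt\lambda$ to $T_\beta$,
simultaneously for all $\beta\in\Lset$.

Given the phases, the contribution $G_\beta$ of $g$ is centered Gaussian with
variance
\[
V_\beta=\sum_\gamma W(\gamma)^2h(\gamma-\beta)^2 .
\]
For $\gamma\ne0$ we have $\E h(\gamma)^2=1/(2J)$ and $\E h(\gamma)^4\le J^{-2}$.
Regard $h(\gamma)^2$ as a trigonometric polynomial in
$(\theta_1,\ldots,\theta_J)$. Each of its nonzero frequencies has either one
nonzero slot, equal to $\pm2\gamma$, or two nonzero slots, each equal to
$\pm\gamma$. Hence $h(\gamma)^2$ and $h(\gamma')^2$ are uncorrelated unless
$\gamma'=\pm\gamma$. With $\mu=\eta P/(2J)$, it follows that
\[
\E V_\beta\le\mu+C_0^2,\qquad \Var V_\beta\le2C_0^4P/J^2=O(\mu^2/P).
\]
Here $\mu\le\nu^2\lambda/(2\log L)$, and $\mu\to\infty$ by \eqref{eq:regime}.

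Fix $x>0$. On the event $V_\beta>(1+x)\mu$ we have
$V_\beta=O((V_\beta-\E V_\beta)^2/\mu)$. This event thus contributes $O(\mu/P)$
to $\E V_\beta$. Use the conditional Chebyshev inequality on it and the
Gaussian tail bound on its complement. This gives
\[
\Pp\bigl(|G_\beta|>(1+x)\nu\sqrt\lambda\bigr)
\le2L^{-1-x}+O\Bigl(\frac1{P\log L}\Bigr).
\]
The sum over $\beta\in\Lset$ tends to zero, which proves the first claim. The
second follows from $\E G_\beta^2=O(\mu)=o(\lambda)$.
\end{proof}

\begin{theorem}[Nonadaptive threshold]
\label{thm:nonadaptive}
Assume \eqref{eq:regime}. For any candidate sets, in any dimensions,
$D\log P$ probes are necessary and sufficient for nonadaptive strategies. The
threshold is attained by unit radii and independent uniform phases.
\end{theorem}

\begin{proof}
Necessity is Proposition~\ref{prop:basic}(a) with $\ell=1$. For sufficiency,
apply Lemma~\ref{lem:correlation} with $W=1$, $\eta=1$, $\Lset=\A$, $L=P$, and
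$\nu=1-2\eps$. Output the indices with $|T_\beta|>(1-\eps)\sqrt\lambda$.
\end{proof}

\section{Lower bounds for adaptive phase--radius design}
\label{sec:lower}

From now on $d$ is fixed, $\A=\{0,\ldots,n-1\}^d$, and $P=n^d$. If the
coordinates of all probes are $n$th roots of unity, then $K$ is constant on
$\A$, and the proof of Proposition~\ref{prop:basic}(a) covers adaptive
strategies as well. General probes can concentrate $K$ near a suspected mode.
We first limit this concentration and then derive the two costs in
\eqref{eq:ratio}.

\subsection{A maximal inequality for leverage scores}

\begin{lemma}[Sliding-box inequality]
\label{lem:box}
Let $1\le b\le n$, $U=\{0,\ldots,b-1\}^d$, and $B=\{0,\ldots,n-b\}^d$. For any
$M$ points of $\C^d$,
\[
\sum_{u\in B}\ \max_{\alpha\in u+U}K(\alpha)\le2M .
\]
\end{lemma}

\begin{proof}
Let $\mathcal V$ be the real span of the real and imaginary parts of the
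functions $\beta\mapsto t^\beta$ on $\N_0^d$, where $t$ runs over the probes.
It has dimension at most $2M$ and is invariant under shifts by $\N_0^d$. For a
finite set $E\subset\N_0^d$ and $u\in E$, put
\[
K_E(u)=\max\Bigl\{f(u)^2: f\in\mathcal V,\ \sum_{\beta\in E}f(\beta)^2\le1\Bigr\}.
\]
This is the diagonal of the orthogonal projection of $\R^E$ onto
$\mathcal V|_E$. Hence $K_{\A}=K$ and $\sum_{u\in B}K_B(u)\le2M$.

Let $u\in B$ and $\gamma\in U$, and let $f$ attain $K_{\A}(u+\gamma)$. Since
$B+\gamma\subset\A$, the function $f(\cdot+\gamma)$ is admissible for $K_B(u)$.
Thus $K(u+\gamma)\le K_B(u)$. Maximize over $\gamma$ and sum over $u$.
\end{proof}

\subsection{The cost of decoding}

Modes that are far from one another and from the boundary occupy many different
boxes. Their total leverage is therefore small, even if the strategy knows
approximately where they are.

\begin{proposition}[Decoding bound]
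\label{prop:decoding}
Let $k,b,h$ be positive integers with $k^d\le s$ and $(k+1)b+kh\le n$. Every
strategy with error at most $\delta$ has budget
\[
M\ge\frac{(kb)^d}{\lambda}\bigl((1-\delta)\log h^d-\log2\bigr).
\]
In particular, $\bigl(\frac k{k+1}\bigr)^dD\log P$ probes are necessary.
\end{proposition}

\begin{proof}
For $j=1,\ldots,k$, let $I_j=\{jb+(j-1)h,\ldots,j(b+h)-1\}$. For each
$i\in\{1,\ldots,k\}^d$, draw $\alpha^{(i)}$ independently and uniformly from
$I_{i_1}\times\cdots\times I_{i_d}$, and give it the coefficient
$\sqrt\lambda$. Each mode lies in $b^d$ of the boxes $u+U$, $u\in B$, and no box
contains two modes. By Lemma~\ref{lem:box}, every run satisfies
\[
b^d\sum_iK(\alpha^{(i)})\le2M .
\]
Condition on all modes except $\alpha^{(i)}$. Apply \eqref{eq:fano} with
$L=h^d$ and $\ell=1$, taking for $\mathbb Q$ the transcript law with mode $i$
deleted. Using \eqref{eq:kl} and averaging over the other modes, we obtain
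\[
(1-\delta)\log h^d-\log2\le\tfrac\lambda2\,\E K(\alpha^{(i)}).
\]
The expectation is under the full $k^d$-mode model for every $i$, so summing
over $i$ proves the inequality. For the last statement, take
$h=\lfloor n/\log n\rfloor$ and $b=\lfloor(n-kh)/(k+1)\rfloor$.
\end{proof}

\subsection{The cost of searching}

A strategy might try to locate the mode roughly with few probes and then
concentrate on that region. The next lemma shows that, below a sharp leverage
level, it cannot even detect the mode. The lemma holds for any finite adaptive
sequence of vectors $v_j$ whose nonzero members are orthonormal, whether or not
they come from probes.

\begin{lemma}[Adaptive all-or-nothing principle]
\label{lem:nothing}
Fix $0<\eps<1$. Let $\lambda\ge1$ and $E\subset\A$, and suppose that
$G=|E|/\lambda\to\infty$. Assume that every run satisfies
\[
\max_{\beta\in E}\lambda K(\beta)\le H:=2(1-\eps)\log G .
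\]
Let $\alpha$ be uniform on $E$ and put
$\Pp_E=|E|^{-1}\sum_{\beta\in E}\Pp_\beta$. Then
$\KL(\Pp_E\|\Pp_\varnothing)\to0$, and every estimator of $\alpha$ is correct
with probability tending to zero.
\end{lemma}

\begin{proof}
All expectations refer to the model with uniform $\alpha$. Let
$\omega_j\in\R^{\A}$ be the posterior distribution of $\alpha$ after $j$
measurements, and let $\omega$ be the final posterior. Given the past, and when
$v_j\ne0$, the density of $Y_j$ with respect to the standard Gaussian measure
$\Gamma$ is
\[
f(y)=\sum_\beta\omega_{j-1}(\beta)
\exp\bigl(\sqrt\lambda\,v_j(\beta)y-\tfrac\lambda2v_j(\beta)^2\bigr).
\]
By Bayes' formula, $f'(Y_j)/f(Y_j)=\sqrt\lambda\,\langle v_j,\omega_j\rangle$.
The Gaussian logarithmic Sobolev inequality \cite{Gross1975} states that
$\int f\log f\,d\Gamma\le\frac12\int(f')^2/f\,d\Gamma$ for such a density.
Together with the chain rule, it gives the first inequality in
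\begin{equation}
\KL(\Pp_E\|\Pp_\varnothing)
\le\frac\lambda2\sum_j\E\langle v_j,\omega_j\rangle^2
\le\frac\lambda2\sum_j\E\langle v_j,\omega\rangle^2
=\frac\lambda2\,\E\norm{\Pi\omega}_2^2 .
\label{eq:posterior}
\end{equation}
The second is Jensen's inequality, because $v_j$ is known at time $j$ and
$\omega_j$ is the conditional expectation of $\omega$ at that time.

Write $\omega=\omega'+\omega''$, where $\omega'$ keeps the entries not exceeding
$\kappa=G^{-\eps/3}/\lambda$. Then
$\lambda\norm{\Pi\omega'}_2^2\le\lambda\kappa$. The column of $\Pi$ indexed by
$\beta$ has norm $\sqrt{K(\beta)}$, so
$\lambda\norm{\Pi\omega''}_2^2\le H\norm{\omega''}_1^2\le H\norm{\omega''}_1$.
Therefore \eqref{eq:posterior} yields
\begin{equation}
\KL(\Pp_E\|\Pp_\varnothing)\le G^{-\eps/3}+H\,\E\norm{\omega''}_1,
\qquad
\E\norm{\omega''}_1=\Pp\bigl(\omega(\alpha)>\kappa\bigr).
\label{eq:split}
\end{equation}

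Let $L_\alpha=d\Pp_\alpha/d\Pp_\varnothing$ and
$\overline L=d\Pp_E/d\Pp_\varnothing$. Then
$\omega(\alpha)=L_\alpha/(|E|\overline L)$ and $\kappa|E|=G^{1-\eps/3}$. Thus
$\omega(\alpha)>\kappa$ implies
\[
\overline L<G^{-\eps/3}\qquad\text{or}\qquad L_\alpha>G^{1-2\eps/3}.
\]
The first event has $\Pp_E$-probability at most $G^{-\eps/3}$. For the second,
note that under $\Pp_\alpha$,
\[
\log L_\alpha=X+\tfrac\lambda2K(\alpha),\qquad
X=\sqrt\lambda\sum_jv_j(\alpha)\langle v_j,g\rangle .
\]
The increments of $X$ are conditionally centered Gaussian, and their
conditional variances sum to at most $H$. The exponential martingale bound
gives $\Pp(X>x)\le e^{-x^2/(2H)}$. The second event forces
$X>(\eps/3)\log G$, so its probability is at most $G^{-\eps^2/36}$.

Hence $\E\norm{\omega''}_1\le2G^{-\eps^2/36}$, and \eqref{eq:split} proves the
first claim. Any estimator is correct with probability at most
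$\E\max_\beta\omega(\beta)\le\kappa+\E\norm{\omega''}_1$, which tends to zero.
\end{proof}

The lemma needs a bound on the largest leverage score in a large set. The trace
bound $\sum_\alpha K(\alpha)\le2M$ does not give one, but Lemma~\ref{lem:box}
does.

\begin{proposition}[Search bound]
\label{prop:search}
Under \eqref{eq:regime}, $D\log D$ probes are necessary, even for $s=1$.
\end{proposition}

\begin{proof}
Fix $0<\eps<1$ and take $b=\lceil\eps n/d\rceil$ in Lemma~\ref{lem:box}. Then
$|B|\ge(1-\eps)P$. Put $G=b^d/\lambda$ and $H=2(1-\eps)\log G$. Since
$\log G=\log D+O(1)$ and $\eps$ is arbitrary, it is enough to consider a
strategy with $M\le(1-\eps)^3D\log G$.

Run the strategy with $c=0$. By Lemma~\ref{lem:box}, some deterministic box
$E=u+U$ satisfies
\[
\E_\varnothing\max_{\beta\in E}\lambda K(\beta)\le\frac{2M\lambda}{|B|}\le(1-\eps)H .
\]
Modify the strategy so that it aborts just before any measurement $v_j$ that
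would make $\lambda\sum_{i\le j}v_i(\beta)^2$ exceed $H$ for some $\beta\in E$.
All remaining vectors are then set to zero. This is possible because $v_j$ is
known before $Y_j$ is observed. By Markov's inequality, the modified strategy
finishes without aborting with $\Pp_\varnothing$-probability at least $\eps$.

Now place one mode uniformly in $E$. Lemma~\ref{lem:nothing} applies to the
modified strategy. By Pinsker's inequality, it still finishes with probability
at least $\eps-o(1)$. It finishes with the correct answer with probability
$o(1)$. Whenever it finishes, its answer equals that of the original strategy.
The original error is therefore at least $\eps-o(1)$.
\end{proof}

\section{An optimal adaptive design}
\label{sec:upper}

We now construct a design that meets these bounds. Combinations of probes at
several radii give filters that isolate a point of the grid from much of the
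noise. Different filters share probes, so a search can be extended gradually
and stopped once it succeeds. We describe the filters and the algorithm, and
then optimize the order of search.

\subsection{Nested radial filters}

If $W(y)=\sum_\zeta b_\zeta e^{\zeta\cdot y}$ is a finite exponential sum on
$[0,1]^d$, then
\begin{equation}
\sum_{\beta\in\A}W(\beta/n)\,\widehat c_\beta\,e^{\ii\theta\cdot\beta}
=\sum_\zeta b_\zeta\,F\bigl(e^{\zeta/n+\ii\theta}\bigr),
\label{eq:access}
\end{equation}
where the last exponential is taken coordinatewise. A filtered value thus costs
one probe per frequency $\zeta$. Inequalities and ceilings of vectors are also
understood coordinatewise.

\begin{lemma}[Nested filters]
\label{lem:filters}
Let $\eps>0$ and let $q$ be a positive integer. There are an odd integer $k$
and, for each $\gamma\in\{0,\ldots,q\}^d$, a block of frequencies
$Z_\gamma\subset\C^d$ and a real exponential sum $\Phi_\gamma$ with the
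following properties.
\begin{enumerate}[label=(\alph*)]
\item $Z_\gamma$ has $k^d$ elements, is closed under conjugation, and has
exactly one real element.
\item $\Phi_\gamma(0)=1$, and the frequencies of $\Phi_\gamma$ lie in
$\bigcup_{\gamma'\le\gamma}Z_{\gamma'}$.
\item For every $x\in[0,1]^d$, the filter $W_x(y)=\Phi_{\lceil qx\rceil}(y-x)$
satisfies
\[
\int_{[0,1]^d}W_x(y)^2\,dy<(1+\eps)(qk)^{-d}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
By taking tensor products and decreasing $\eps$, we may assume $d=1$. Let
$u_i=(i+1)u$ for a small $u>0$. For $0\le j\le q$, define
\[
\phi_j(z)=\sum_{i=0}^j\frac{u_i^{\,z+j}}{\prod_{0\le i'\le j,\ i'\ne i}(u_i-u_{i'})} .
\]
This is the divided difference of $r\mapsto r^{z+j}$ at $u_0,\ldots,u_j$. Hence
$\phi_j(z)=0$ for integers $-j\le z<0$, and $\phi_j(0)=1$. By homogeneity,
$\phi_j(z)=O(u^z)$ for $z=1,\ldots,q$. Put
\[
\Delta_k(z)=\frac1k\sum_{|l|<k/2}e^{2\pi\ii lz},\qquad
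\Phi_j(z)=\phi_j(qz)\Delta_k(qz),
\]
and let $Z_j=\{q\log u_j+2\pi\ii ql: l\in\mathbb Z,\ |l|<k/2\}$. Properties (a)
and (b) hold. If $j=\lceil qx\rceil$, the substitution $z=q(y-x)$ gives
\[
qk\int_0^1W_x(y)^2\,dy\le\int_{-j}^{q}\phi_j(z)^2\,k\Delta_k(z)^2\,dz .
\]
The function $k\Delta_k^2$ is the Fej\'er kernel of period one. As
$k\to\infty$, the limit of the right side is therefore at most
$\sum_{z=-j}^q\phi_j(z)^2=1+O(u^2)$. There are only finitely many $j$. Choosing
first $u$ small and then $k$ large proves (c).
\end{proof}

We say that $W_x$ is centered at $x$ and anchored at the origin. If $\iota$ is
a composition of reflections $y_\ell\mapsto1-y_\ell$, then
$y\mapsto W_{\iota x}(\iota y)$ is centered at $x$ and anchored at the corner
$\iota0$. It satisfies (c) and uses reflected blocks. The \emph{staircase} of a
finite set $X'\subset[0,1]^d$ at a corner is the union of the axis-parallel
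boxes having that corner and a point of $X'$ as opposite vertices.

\begin{lemma}[Block count]
\label{lem:count}
If the staircase of $X'$ at a corner has volume $V$, then the filters anchored
there and centered at points of $X'$ together use at most
$q^dV+2d(q+1)^{d-1}$ blocks.
\end{lemma}

\begin{proof}
By symmetry, let the corner be the origin. If block $\gamma$ is used, then
$\gamma\le\lceil qx\rceil$ for some $x\in X'$. If also all $\gamma_\ell\ge2$,
the cube $\prod_\ell[(\gamma_\ell-2)/q,(\gamma_\ell-1)/q]$ lies in the
staircase. These cubes have disjoint interiors. At most $2d(q+1)^{d-1}$ blocks
have some $\gamma_\ell\le1$.
\end{proof}

\subsection{Search, localization, and decoding}

Fix a small $\eps>0$. Apply Lemma~\ref{lem:filters} with
$q=\lceil1/\eps\rceil$, and set $\Lambda=(qk)^d$. Choose $0<\delta\le\eps$ such
that $\Phi_\gamma(z)\ge1-\eps$ for all $\gamma$ whenever
$\norm z_\infty\le\delta$. Let $X$ be a finite $\delta/2$-net of $[0,1]^d$ in
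this norm. None of these objects depends on $n$. Constants in $O(\eps)$ will
depend only on $d$; other implied constants may depend on all fixed parameters.

The search sorts indices by their residues modulo a prime, a device from sparse
Fourier algorithms \cite{Iwen2010}. Define $m_0$ by
\[
m_0^d=\frac{2(1+\eps)\,D\log D}{(1-3\eps)^2\Lambda},
\]
and draw $m$ uniformly from the primes in $[m_0,(1+\eps)m_0]$. Under
\eqref{eq:regime}, $m_0\to\infty$ and $m_0/n\to0$. For
$\rho\in(\mathbb Z/m\mathbb Z)^d$, put
\[
S_\rho(W)=\sum_{\beta\in\A,\ \beta\equiv\rho\ (\mathrm{mod}\ m)}W(\beta/n)\,\widehat c_\beta .
\]
All these sums are obtained by Fourier inversion from \eqref{eq:access} at the
$m^d$ phases $\theta\in\frac{2\pi}m\{0,\ldots,m-1\}^d$. Since
$F(\bar t)=\overline{F(t)}$ and $m$ is odd for large $P$, one block requires at
most $(k^dm^d+1)/2$ probes.

The algorithm has three steps. The order of $X$ and the choice of corners are
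specified in Section~\ref{subsec:thresholds}.

\begin{enumerate}[label=\textbf{Step \arabic*.},leftmargin=1.8cm]
\item
Visit the points $x\in X$ in order. At each point, acquire the blocks of $W_x$
that are still missing, and mark every class $\rho$ with
$|S_\rho(W_x)|>(1-2\eps)\sqrt\lambda$. If $s=1$, stop this step as soon as a
class is marked.

\item
For each marked class, compute
$\widehat x_\ell=\log|S_\rho(e^{y_\ell})/S_\rho(1)|$ for $\ell=1,\ldots,d$.
Let $x_\rho\in X$ be nearest to $\widehat x$. This is a radial analogue of the
coordinate shifts of \cite{DengYang2026}.

\item
Assign a corner to each marked class, and let $W$ be the filter anchored there
and centered at $x_\rho$. Form the statistics $T_\beta$ of
Lemma~\ref{lem:correlation} with weight $W(\cdot/n)$, $\eta=(1+\eps)/\Lambda$,
$\nu=1-3\eps$, and $L=\lambda$. Use the same random phases for all classes.
From each marked class, output the index that maximizes $|T_\beta|$.
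\end{enumerate}

Let $V_1$ be the volume of the staircase, at the origin, of the points visited
in Step~1. For each corner, form the staircase of the points $x_\rho$ assigned
to it, and let $V_3$ be the sum of these volumes.

\begin{proposition}[Correctness and probe count]
\label{prop:algorithm}
Assume \eqref{eq:regime}. If $s>1$, assume also that $D\ge P^{c_0}$ for a fixed
$c_0>0$. With probability tending to one, uniformly on $\Cs_s$, the following
statements hold.
\begin{enumerate}[label=(\alph*)]
\item The active modes lie in distinct classes, and exactly these classes are
marked. The class $\rho$ of a mode $\alpha$ is marked no later than the visit to
a net point nearest to $\alpha/n$, and $\norm{x_\rho-\alpha/n}_\infty\le\delta$.
\item The output is $\supp c$.
\item The number of probes is at most
$D\bigl(V_1\log D+V_3\log\lambda+O(\eps)\log P\bigr)$.
\end{enumerate}
\end{proposition}

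\begin{proof}
Two distinct indices are congruent modulo at most $\log_2n$ primes. If $s>1$,
then $m_0$ is at least a fixed power of $n$. By the prime number theorem, the
active modes then lie in distinct classes with probability tending to one.
Condition on such an $m$.

Since $m/n\to0$, Riemann sums show that the variance of $S_\rho(W)$ is
$(1+o(1))(P/m^d)\int W^2$, uniformly in $\rho$, for each fixed nonzero
exponential sum $W$. For $x\in X$ and large $P$, this gives
\[
\Var S_\rho(W_x)\le\frac{(1+\eps)P}{m_0^d\Lambda}
=\frac{(1-3\eps)^2\lambda}{2\log D}.
\]
There are $|X|m^d=D^{1+o(1)}$ such statistics. By the Gaussian tail bound, with
probability tending to one no class without an active mode is marked. If
$\alpha$ is active and $x$ is a net point nearest to $\alpha/n$, the statistic
of its class has mean of modulus at least $(1-\eps)\sqrt\lambda$ and variance
$o(\lambda)$. That class is therefore marked by the time $x$ is visited.

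The statistics in Step~2 also have variance $O(\lambda/\log D)=o(\lambda)$. For
the class of $\alpha$, their means are $c_\alpha$ and
$c_\alpha e^{\alpha_\ell/n}$. Hence $\widehat x=\alpha/n+o_{\Pp}(1)$, which
completes (a).

Each class has $O(P/m^d)=O(\lambda/\log D)$ elements, and so at most $\lambda$
for large $P$. Step~3 chooses among at most $2^d|X|$ fixed filters, each
satisfying $\sum_\beta W(\beta/n)^2\le\eta P$ for large $P$.
Lemma~\ref{lem:correlation} thus holds simultaneously for all these filters and
for the classes of all active modes. In particular, it holds for the filters
selected from the data. By (a), $W(\alpha/n)\ge1-\eps$ for the selected filter.
Consequently $|T_\alpha|\ge(1-\eps-o_{\Pp}(1))\sqrt\lambda$, while all other
indices in that class have $|T_\beta|\le(1-3\eps+o_{\Pp}(1))\sqrt\lambda$. This
proves (b).

In Step~1, a block costs at most $(k^dm^d+1)/2=(1+O(\eps))q^{-d}D\log D$
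probes. In Step~3, it costs at most $k^dJ=(1+O(\eps))q^{-d}D\log\lambda$ probes.
By Lemma~\ref{lem:count}, these steps use at most $q^d(V_1+O(\eps))$ and
$q^d(V_3+O(\eps))$ blocks, respectively. Step~2 costs at most
$(d+1)m^d=O(\eps)D\log D$ probes, because $\Lambda\ge1/\eps$. Adding the three
costs proves (c).
\end{proof}

\subsection{Adaptive thresholds}
\label{subsec:thresholds}

A mode near the center is expensive to decode, so the search should reach the
center early. The following proof chooses an order in which a late discovery is
always offset by cheap decoding.

\begin{theorem}[Exact adaptive threshold for one mode]
\label{thm:main}
Let $d$ be fixed, $\A=\{0,\ldots,n-1\}^d$, and $s=1$, and assume
\eqref{eq:regime}. Then
\[
M_*=\frac P\lambda\,\max\Bigl\{\log\frac P\lambda,\ 2^{-d}\log P\Bigr\}
\]
adaptive probes in $\C^d$ are necessary and sufficient.
\end{theorem}

\begin{proof}
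Necessity follows from Proposition~\ref{prop:search} and from
Proposition~\ref{prop:decoding} with $k=1$.

For sufficiency, define
\[
\chi(x)=\prod_{\ell=1}^d\min\{1,\ 2(1-x_\ell)\}.
\]
Visit $X$ in order of nonincreasing $\chi$, and in Step~3 use the corner nearest
to $x_\rho$. Let $x^*$ be a net point nearest to $\alpha/n$, where $\alpha$ is
the active mode, and put $u=\chi(x^*)\in[0,1]$. We work on the event of
Proposition~\ref{prop:algorithm}.

Every visited point has $\chi\ge u$. Since $\chi$ is nonincreasing in each
coordinate, the staircase of these points lies in $\{\chi\ge u\}$. A uniform
point of the cube has some coordinate above $1/2$ with probability $1-2^{-d}$.
Conditionally on any nonempty set of such coordinates, $\chi$ is a product of
independent uniform variables on $[0,1]$. It is then less than $u$ with
probability at least $u$. Therefore
\[
V_1\le1-(1-2^{-d})u .
\]
Moreover, $\chi$ is Lipschitz and $\norm{x_\rho-x^*}_\infty\le2\eps$, so
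\[
V_3=\prod_{\ell=1}^d\min\{x_{\rho,\ell},\,1-x_{\rho,\ell}\}
\le2^{-d}\chi(x_\rho)\le2^{-d}u+O(\eps).
\]
Since $\log D+\log\lambda=\log P$, the number of probes is at most
\[
D\bigl((1-u)\log D+u\,2^{-d}\log P+O(\eps)\log P\bigr)\le(1+O(\eps))M_* .
\]
Abort the algorithm if it would exceed this budget. This changes the error by
$o(1)$, and $\eps$ is arbitrary.
\end{proof}

Theorems~\ref{thm:nonadaptive} and~\ref{thm:main} give \eqref{eq:ratio}. The
transition between the two costs occurs at $\lambda=P^{1-2^{-d}}$. With more
modes, the staircases must cover more of the cube, and the gain decreases.

\begin{theorem}[Order of the adaptive gain for several modes]
\label{thm:many}
Let $d$, $s$, and $0<\vartheta<1$ be fixed. Let $\A=\{0,\ldots,n-1\}^d$ and
$\lambda=P^{\vartheta+o(1)}$, and put $k=\lfloor s^{1/d}\rfloor$. Then
\[
\Bigl(\frac k{k+1}\Bigr)^dD\log P\ \ge\ \bigl(1-d\,s^{-1/d}\bigr)D\log P
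\]
adaptive probes are necessary, and
\[
\Bigl(1-\frac{\vartheta}{4(d+1)}\,s^{-1/d}\Bigr)D\log P
\]
adaptive probes are sufficient.
\end{theorem}

\begin{proof}
Necessity is Proposition~\ref{prop:decoding}. The displayed comparison follows
from Bernoulli's inequality and $k+1>s^{1/d}$.

For sufficiency, visit $X$ in any order, so that $V_1\le1$. Choose a level
$h\in\R$. Assign the points $x_\rho$ with $\norm{x_\rho}_1\le h$ to the origin
and the others to the opposite corner. The two staircases lie on opposite sides
of $\{\norm y_1=h\}$, so $V_3$ is the volume of their union.

Let $r=\frac12(2s)^{-1/d}$. Let $\Omega$ be the set of points of the cube at
$\ell^\infty$-distance greater than $r$ from every $x_\rho$. On the event of
Proposition~\ref{prop:algorithm} there are at most $s$ such centers, so $\Omega$
has volume at least $1/2$. Suppose that $y\in\Omega$ and $|\norm y_1-h|\le r$.
If $y\le x_\rho$, then $\norm{x_\rho}_1>\norm y_1+r\ge h$. If $y\ge x_\rho$,
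then $\norm{x_\rho}_1<\norm y_1-r\le h$. Thus $y$ belongs to neither staircase.

Averaging over $h\in[-r,d+r]$ shows that some level leaves uncovered a volume
of at least
\[
\frac12\cdot\frac{2r}{d+2r}\ge\frac r{d+1}\ge\frac{s^{-1/d}}{4(d+1)} .
\]
Use this level in Step~3. Proposition~\ref{prop:algorithm}(c) and
$\log\lambda=(\vartheta+o(1))\log P$ give the stated count, and the budget is
enforced as in the preceding proof.
\end{proof}

\subsection{Scope and remaining questions}

The sharp constants concern model \eqref{eq:model}. For unequal weights, such
as those of Gauss--Legendre rules, we obtain only the lower bounds with
$1/w_{\min}$ in place of $N$. Integration error is not treated. Exact quadrature
forces $N\ge P$, so for observation noise the range \eqref{eq:regime} describes
modes that are weak compared with the noise in one observation.
Proposition~\ref{prop:basic}, Corollary~\ref{cor:voting}, and the inequality in
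Proposition~\ref{prop:decoding} hold at every noise level.

The upper bounds count probes in exact arithmetic. They make no claim about
running time or about performance at moderate degree. All radii in the adaptive
design are $1+O(1/n)$, but some exceed one, whereas \cite{DengYang2026} uses
radii at most one. The lower bounds hold under that restriction as well. We do
not know whether they can be attained under it.

For $s\ge2$ we have determined the order of the adaptive gain but not its
constant. When the degree is fixed and $d\to\infty$,
Proposition~\ref{prop:basic}(b) and Theorem~\ref{thm:nonadaptive} place the
adaptive probe count between the orders $P/\lambda$ and $(P/\lambda)\log P$. Its
exact order in that regime remains open.

\section{Conclusion}
\label{sec:conclusion}

Under white coefficient noise, a method based on generating probes needs the
product of its probe count and its observation count to be at least of order
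$P\sigma^2/a^2$. This holds for every choice of phases, radii, and decoder. For
nonadaptive designs the exact product is $(\sigma^2/a^2)P\log P$, and it is
attained by combining random phases coherently. Threshold voting must pay a
cost of this order within a single phase. In fixed dimension, adaptive phases
and radii reduce the product for one mode by a factor of at most $2^d$, with the
exact value given by Theorem~\ref{thm:main}. For $s$ modes the relative saving
decays like $s^{-1/d}$.

\begin{thebibliography}{99}

\bibitem{ACD2013}
E.~Arias-Castro, E.~J. Cand\`es, and M.~A. Davenport.
On the fundamental limits of adaptive sensing.
\emph{IEEE Trans. Inform. Theory}, 59, 2013. arXiv:1111.4646.

\bibitem{AriasCastroEldar2011}
E.~Arias-Castro and Y.~C. Eldar.
Noise folding in compressed sensing.
\emph{IEEE Signal Process. Lett.}, 18, 2011. arXiv:1104.3833.

\bibitem{BlatmanSudret2011}
G.~Blatman and B.~Sudret.
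Adaptive sparse polynomial chaos expansion based on least angle regression.
\emph{J. Comput. Phys.}, 230, 2011.

\bibitem{BorweinErdelyi2006}
P.~Borwein and T.~Erd\'elyi.
Nikolskii-type inequalities for shift invariant function spaces.
\emph{Proc. Amer. Math. Soc.}, 134, 2006.

\bibitem{CevherEtAl2017}
V.~Cevher, M.~Kapralov, J.~Scarlett, and A.~Zandieh.
An adaptive sublinear-time block sparse Fourier transform.
In \emph{Proc. STOC}, 2017. arXiv:1702.01286.

\bibitem{DMNW2016}
M.~A. Davenport, A.~K. Massimino, D.~Needell, and T.~Woolf.
Constrained adaptive sensing.
\emph{IEEE Trans. Signal Process.}, 64, 2016. arXiv:1506.05889.

\bibitem{DengYang2026}
Z.~Deng and X.~Yang.
Coded Hankel polynomial chaos: spectral identification of dominant
polynomial-chaos modes. arXiv:2608.16126, 2026.

\bibitem{DoostanOwhadi2011}
A.~Doostan and H.~Owhadi.
A non-adapted sparse approximation of PDEs with stochastic inputs.
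\emph{J. Comput. Phys.}, 230, 2011.

\bibitem{EMM2020}
T.~Erd\'elyi, C.~Musco, and C.~Musco.
Fourier sparse leverage scores and approximate kernel learning.
In \emph{Proc. NeurIPS}, 2020. arXiv:2006.07340.

\bibitem{Gross1975}
L.~Gross.
Logarithmic Sobolev inequalities.
\emph{Amer. J. Math.}, 97, 1975.

\bibitem{HIKP2012}
H.~Hassanieh, P.~Indyk, D.~Katabi, and E.~Price.
Nearly optimal sparse Fourier transform.
In \emph{Proc. STOC}, 2012. arXiv:1201.2501.

\bibitem{Iwen2010}
M.~A. Iwen.
Combinatorial sublinear-time Fourier algorithms.
\emph{Found. Comput. Math.}, 10, 2010.

\bibitem{MalloyNowak2014}
M.~L. Malloy and R.~D. Nowak.
Near-optimal adaptive compressed sensing.
\emph{IEEE Trans. Inform. Theory}, 60, 2014.

\bibitem{PriceWoodruff2011}
E.~Price and D.~P. Woodruff.
$(1+\epsilon)$-approximate sparse recovery.
In \emph{Proc. FOCS}, 2011.

\bibitem{ReevesXuZadik2019}
G.~Reeves, J.~Xu, and I.~Zadik.
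The all-or-nothing phenomenon in sparse linear regression.
In \emph{Proc. COLT}, 2019. arXiv:1903.05046.

\bibitem{SeymourZaslavsky1984}
P.~D. Seymour and T.~Zaslavsky.
Averaging sets: a generalization of mean values and spherical designs.
\emph{Adv. Math.}, 52, 1984.

\bibitem{XiuKarniadakis2002}
D.~Xiu and G.~E. Karniadakis.
The Wiener--Askey polynomial chaos for stochastic differential equations.
\emph{SIAM J. Sci. Comput.}, 24, 2002.

\end{thebibliography}

\end{document}
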